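\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Act}{\mathbb U}
\newcommand{\one}{\mathbf 1}
\newcommand{\fn}{\mathfrak n}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\Err}{\mathscr E}
\newcommand{\us}{\underline s}

\begin{document}
\title[Strong approximation with controlled switching rates]
{On the Strong Approximation of Regime-Switching Diffusions with Controlled Switching Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

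\begin{abstract}
We ask how far the strong convergence theorem of Pradhan and Rathia for the Euler--Maruyama scheme can be improved, and whether it survives when the control acts on the switching rates. The coefficients are bounded and Lipschitz, and the two controls being compared have occupation measures within $O(h)$ in total variation, where $h$ is the step size. The answer depends on the \emph{clock}, that is, on the causal rule which turns a rate into a switching time.

Suppose that each rate is identically zero or bounded away from zero. With Poisson thinning, the scheme need not converge. With exponential clocks it converges, but its worst-case mean-square error is $(\log\frac1h)^{-\log_2\log\log\frac1h+O(1)}$. The lower bound holds in a smooth, scalar, uncontrolled example, for every adaptive method that uses $O(1/h)$ values of the Brownian path. We then construct a multiscale clock for which the mean-square error is $O(h^{1/2})$, uniformly in the control, and show that no clock gives the scheme a better order in general. If the control is able to turn a rate off, no clock gives convergence uniformly in the control.
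\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A regime-switching diffusion couples a diffusion $X$ with a finite-state process $S$. In many applications the controller acts on both: it steers $X$, and it changes the rates at which $S$ jumps. One way to justify a discrete-time model is to run it beside the true process, with the same noise, and to show that the paths stay close.

Such a comparison involves a choice, because a jump with a prescribed rate can be produced from noise in many ways. The law of $(X,S)$ is the same for all of them. We show that the choice nevertheless decides whether the Euler--Maruyama scheme converges and how fast, and that neither of the two standard choices is the best one.

\medskip\noindent
\textbf{Background and related work.}
The usual construction thins a Poisson random measure. Strong convergence of the scheme for this construction, with state-dependent rates and no control, is studied in \cite{Shao} and \cite[Chapter 5]{NYZ}. Pradhan and Rathia \cite[Theorem 6.1]{PR} treat controlled models with bounded Lipschitz coefficients. For every $\gamma<\frac12$ they obtain
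\begin{equation}\label{PRbound}
\E\sup_{t\le T}|X_t-X^h_t|^2\le C(h^\gamma+\eta_h^\gamma),
\end{equation}
where $\eta_h$ measures a weak distance between the given control and its piecewise constant approximation. Their rates may not depend on the action. They call this restriction essential for their estimate of the probability of a regime mismatch \cite[Remark 6.1]{PR}. For controlled jumps, convergence in law can be obtained with Kushner's relaxed Poisson measures \cite{Kushner}; see \cite{Kotlov} for recent work on relaxed dynamics in a strong formulation.

The second standard construction lets the process jump when its integrated rate reaches an exponential variable \cite[Chapter 6]{EK}. Xia \cite{Xia} discusses both constructions in multilevel simulation. For time change equations without a Brownian part, Riedler and Notarangelo \cite{RN} prove polynomial strong rates. Slower than polynomial convergence is known for certain diffusions whose coefficients are smooth but not globally Lipschitz \cite{HHJ,JMY,Yar}. Our example is globally Lipschitz and uniformly elliptic. To pass from its instability to a lower bound for all methods, we use the coupling of noise technique \cite{MY,Ell}.

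Two earlier ideas lie behind our new construction. Anderson and Koyama \cite{AK} interpolate between two couplings of Markov chains by renewing the clocks on a fixed time grid. Kleinberg and Tardos \cite{KT} and Charikar \cite{Char} couple many distributions at once by sampling down a hierarchy of scales. We use all dyadic grids at once. The added difficulty is causality: a switching time may not depend on the future of its rate.

\medskip\noindent
\textbf{Objective of the paper.}
We want to know which estimates of the type \eqref{PRbound} are possible when the rates depend on the action, and when any construction of the switching times is allowed. A construction, which we call a \emph{clock}, must be causal, must not depend on $h$, and is shared by the process and the scheme.

\medskip\noindent
\textbf{Main contributions.}
The coefficients are bounded and Lipschitz. The occupation measures of the two controls stay within $\delta\ge h$ of each other in total variation. Every control has a piecewise constant approximation with $\delta=2h$. Call the rates \emph{regular} if each one is identically zero or bounded away from zero.
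\begin{itemize}
\item \textbf{Obstructions.}
With thinning, the scheme can fail to converge, even for regular rates and deterministic controls (Theorem \ref{Tthin}). If the control can turn a rate off, then for every clock the error fails to vanish uniformly in the control (Theorem \ref{Toff}). For every clock, the mean-square error in a smooth uncontrolled example is at least $c\sqrt h$ (Theorem \ref{Thalf}).
\item \textbf{The exact rate for exponential clocks.}
For regular rates, the $p$th moment of the error is at most $(C/\fn)^{\fn}$, where $p\ge1$ and $\fn=\log_2\log(1/\delta)$ (Theorem \ref{Texpup}). In a smooth scalar example with two regimes and no control, it is at least $(c/\fn)^{\fn}$ for every method that uses $1/\delta$ adaptively chosen values of the Brownian motion (Theorem \ref{Texplow}). In particular, no such method has a polynomial rate.
\item \textbf{An optimal clock.}
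We construct a clock, depending on the model only through an upper bound for the rates, for which $\E\sup_{t\le T}|X_t-X^h_t|^p\le C\sqrt\delta$ whenever the rates are regular and $p\ge1$ (Theorem \ref{Tcascade}). For $p=2$ and $\delta=2h$, this is \eqref{PRbound} with the endpoint exponent $\frac12$ and with action-dependent rates. By Theorem \ref{Thalf}, that exponent is the best possible.
\end{itemize}

\medskip\noindent
\textbf{Organization of the paper.}
Section \ref{Sproblem} defines clocks and the scheme, and Section \ref{Sobs} proves the three obstructions. Section \ref{Sprop} follows the error from one switch to the next. Sections \ref{Sexp} and \ref{Scas} treat the exponential clock and the new clock. Two routine estimates are proved in the Appendix.

\section{Description of the problem}\label{Sproblem}

Let $\Act$ be a compact metric space and $\mathbb S=\{1,\dots,N\}$. Starting from a deterministic state in $\mathbb R^d\times\mathbb S$, the process satisfies
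\begin{equation}\label{model}
dX_t=b(X_t,S_t,U_t)\,dt+\sigma(X_t,S_t)\,dW_t,
\end{equation}
and $S$ jumps from $i$ to $j\ne i$ at rate $m_{ij}(X_t,U_t)$. A \emph{control} is a nonanticipative Borel functional $U_t=u(t,W,S)$ with values in $\mathscr P(\Act)$. The functions $b$ and $m_{ij}$ are extended to $\mathscr P(\Act)$ by integration, and an action is identified with its Dirac mass.

\subsection{Assumptions}
\begin{itemize}
\item[(H1)] The functions $b$, $\sigma$ and $m_{ij}$ are bounded and continuous. They are Lipschitz in $x$, uniformly in the action, and $0\le m_{ij}\le M$ for $i\neq j$.
\item[(H2)] There is $m_0>0$ such that, for each $i\ne j$, either $m_{ij}\equiv0$ or $m_{ij}\ge m_0$ everywhere.
\end{itemize}
Assumption (H1) is (B1) of \cite{PR}, except that the rates may depend on the action. Assumption (H2) is not made in \cite{PR}. We do not assume nondegeneracy, although all our examples are uniformly elliptic.

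\subsection{Clocks}
Let $\cI$ be the set of Borel functions $\lambda\colon[0,\infty)\to[0,M]$, identified when equal almost everywhere. We write $\Lambda(t)=\int_0^t\lambda$, and likewise $\Lambda'$ for the integral of a second intensity $\lambda'$. The set $\cI$ carries the topology of locally uniform convergence of $\Lambda$.

\begin{definition}
A \emph{clock} consists of a random element $\xi$ and a measurable map $\Theta(\lambda,\xi)\in(0,\infty]$, $\lambda\in\cI$, with two properties.
\begin{itemize}
\item[(C1)] \emph{Law:} $\PP(\Theta(\lambda,\xi)>t)=e^{-\Lambda(t)}$ for all $\lambda$ and $t$.
\item[(C2)] \emph{Causality:} if $\Theta(\lambda,\xi)\le t$ and $\lambda'=\lambda$ on $[0,t]$, then $\Theta(\lambda',\xi)=\Theta(\lambda,\xi)$.
\end{itemize}
We say that the clock \emph{rings} at time $\Theta(\lambda,\xi)$.
\end{definition}

For the \emph{thinning clock}, $\xi$ is a unit Poisson random measure on $(0,\infty)\times(0,M)$. The clock rings at the first atom $(t,z)$ with $z<\lambda(t)$, where $\lambda(t)$ is taken to be the upper left derivative of $\Lambda$. For the \emph{exponential clock}, $\xi$ is a unit exponential variable and $\Theta=\inf\{t:\Lambda(t)\ge\xi\}$.

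A clock constructs the process as follows. Let $\xi_{n,j}$, $n\ge0$, $j\in\mathbb S$, be independent copies of $\xi$, independent of $W$. Put $\tau_0=0$, and suppose that the $n$th switch has led to regime $i$ at time $\tau_n$. Compute the control $U^{(n)}$ and the solution $X^{(n)}$ of \eqref{model} as if there were no further switch. Then set
\begin{equation}\label{recursion}
\tau_{n+1}=\min_{j\ne i}\,\Theta\big(\one_{(\tau_n,\infty)}\,m_{ij}(X^{(n)},U^{(n)}),\ \xi_{n,j}\big),
\end{equation}
and let the minimizing $j$ be the next regime. By (C2), everything is adapted to
\[
\cG_t=\sigma(\xi_{n,j}:n\ge0,\ j\in\mathbb S)\vee\sigma(W_s:s\le t),
\]
and $W$ is a Brownian motion for this filtration. By (C1), $S$ has the prescribed rates.

\subsection{The Euler--Maruyama scheme}
Let $t_h=h\lfloor t/h\rfloor$, and let $U^h_t=u^h(t,W,S)$ be a second control. The scheme starts from the same state and satisfies
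\[
dX^h_t=b(X^h_{t_h},S^h_{t_h},U^h_t)\,dt+\sigma(X^h_{t_h},S^h_{t_h})\,dW_t .
\]
The regime $S^h$ is built by the recursion \eqref{recursion}, with the same $\xi_{n,j}$ and with the rates $m_{ij}(X^h_{t_h},U^h_t)$. In this recursion $U^h$ is a given input. It is constant between grid points in all our examples, but the upper bounds do not need this.

\begin{definition}
Two controls $U$ and $U^h$ are \emph{$\delta$-close} if, for all $t$ and all paths of $(W,S)$,
\[
\Big\|\int_0^t(U_s-U^h_s)\,ds\Big\|_{\rm TV}\le\delta .
\]
\end{definition}

For example, choose $U^h$ constant on $[0,h)$, and put $U^h_t=h^{-1}\int_{t_h-h}^{t_h}U_s\,ds$ for $t\ge h$. The integral above is then a difference of two positive measures of mass at most $h$, so $U$ and $U^h$ are $2h$-close. If $\Act$ is finite, weak convergence of relaxed controls on $[0,T]$ is equivalent to uniform convergence of these integrals.

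\begin{remark}\label{Rinput}
If $U^h$ does not depend on $S$, the law of the scheme is the same for every clock. Otherwise $U^h$ may carry information about the next switch of $S^h$. The scheme is then a pathwise approximation of $(X,S)$, but need not be a trajectory of the discrete-time decision process.
\end{remark}

\subsection{Problem studied}
For a given model, clock and horizon $T$, and for $0<\delta\le1$, let
\[
\Err_p(\delta)=\sup\ \E\sup_{t\le T}|X_t-X^h_t|^p ,
\]
where the first supremum is over all $h\le\delta$ and all $\delta$-close pairs $(U,U^h)$. We ask whether $\Err_p(\delta)\to0$ as $\delta\to0$, at what speed, and which clock is best.

\subsection*{Notation}
The positive constants $c$ and $C$ may change from line to line. They may depend on the model, the clock, $T$ and $p$, but not on $h$, $\delta$, the controls or the number of switches. We write $\E[Y;A]=\E[Y\one_A]$, and put
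\[
m(x)=2+\tfrac12\arctan x .
\]
Thus $1<m<3$ and $m'(x)=\frac12(1+x^2)^{-1}$.

\section{Obstructions to strong convergence}\label{Sobs}

In this section $d=1$, $N=2$, $b=0$, $m_{21}=0$ and $(X_0,S_0)=(0,1)$. There is at most one switch, and we write $\Theta(\lambda)=\Theta(\lambda,\xi_{0,2})$. The thinning clock then gives exactly the construction of \cite{PR}. In each example $|\sigma(x,1)-\sigma(y,2)|\ge1$ for all $x,y$, so It\^o's isometry gives
\begin{equation}\label{iso}
\E|X_T-X^h_T|^2\ge\int_0^T\PP(S_t\ne S^h_{t_h})\,dt\ge\int_0^T\PP(S_t\ne S^h_t)\,dt-h .
\end{equation}
Let $u_h$ be the indicator of $\bigcup_{k\ge0}[2kh,(2k+1)h)$.

\begin{theorem}[Thinning fails]\label{Tthin}
Let $\sigma(x,i)=i$, $\Act=\{0,1\}$ and $m_{12}(x,\zeta)=1+\zeta$, so that (H1) and (H2) hold. Let $U$ give mass $\frac12$ to each action, and let $U^h=u_h$. These controls are $h$-close. With the thinning clock,
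\[
\liminf_{h\to0}\E|X_1-X^h_1|^2>0 .
\]
With any clock, $\liminf_{h\to0}\PP(S_t\ne S^h_t\text{ for some }t\le1)\ge\frac18$.
\end{theorem}

\begin{proof}
The two intensities are $\frac32$ and $1+u_h$, and they differ by $\frac12$ at all times. With probability $\frac t2e^{-2t}$, the Poisson measure has exactly one atom in $(0,t]\times(0,2)$ and this atom lies between the two graphs. Then $S_t\ne S^h_t$, and \eqref{iso} gives the first claim.

For the second, let $A_h=\{t\le1:u_h(t)=0\}$. By (C1), the probabilities that $S$ and $S^h$ switch during $A_h$ tend to $\frac12(1-e^{-3/2})$ and $\frac13(1-e^{-3/2})$, respectively. The difference exceeds $\frac18$.
\end{proof}

So the restriction in \cite{PR} is needed for the theorem there, and no clock makes the mismatch probability small. A positive result has to allow the two processes to switch at nearby but different times. The next theorem shows that even this is not enough without (H2).

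\begin{theorem}[Rates that can be turned off]\label{Toff}
Let $\sigma(x,i)=i$, $\Act=\{0,1\}$, $m_{12}(x,\zeta)=\zeta$ and $T=2$. For every clock and every $\delta\in(0,1]$, we have $\Err_2(\delta)\ge\frac16$.
\end{theorem}

\begin{proof}
Choose $h\le\delta/2$, and let $v=u_h$ and $v'=1-u_h$. By (C1), almost surely $\Theta(v)$ lies in the interior of $\{v=1\}$ and $\Theta(v')$ lies in the interior of $\{v'=1\}$. Hence they are different. The smaller one is at most $1$ with probability at least $1-e^{-1/2}>\frac13$. After exchanging $v$ and $v'$ if necessary, the event
\[
A=\{\Theta(v)\le1,\ \Theta(v)<\Theta(v')\}
\]
has probability at least $\frac16$.

The controls $U_t=v(t)\one_{\{\tau_1>t_h\}}$ and $U^h_t=v'(t)\one_{\{\tau_1>t_h\}}$ are $2h$-close, and $\tau_1=\Theta(v)$. If $\tau_1\in(kh,(k+1)h)$, then $v'=0$ on this interval, so the scheme has intensity $\mu_k=v'\one_{[0,kh)}$. By (C1), almost surely for every $k$, either $\Theta(\mu_k)\le kh$ or $\Theta(\mu_k)=\infty$. By (C2), the first case implies $\Theta(v')\le kh<\tau_1$, which is impossible on $A$. On $A$, therefore, $S$ switches by time $1$ and $S^h$ never switches. The first inequality in \eqref{iso} finishes the proof.
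\end{proof}

\begin{theorem}[No clock beats the exponent $\frac12$]\label{Thalf}
Let $\sigma(x,1)=2+\sin x$, $\sigma(x,2)=4$ and $m_{12}=m$, with no control. There is $c>0$ such that, for every clock and all small $h$ with $1/h\in\mathbb N$,
\[
\E|X_1-X^h_1|^2\ge c\sqrt h .
\]
\end{theorem}

\begin{proof}
Write $g(x)=2+\sin x$. Let $Y$ solve $dY=g(Y)\,dW$ with $Y_0=0$, and let $Y^h$ be its continuously interpolated Euler scheme. Put $\Lambda(t)=\int_0^tm(Y_r)\,dr$ and $\Lambda^h(t)=\int_0^tm(Y^h_{r_h})\,dr$. Conditioning on $W$ and using (C1), we get for $t\le1$
\begin{equation}\label{tvlow}
\PP(S_t\ne S^h_t)\ge\E\big|e^{-\Lambda(t)}-e^{-\Lambda^h(t)}\big|\ge e^{-3}\,\E|\Lambda(t)-\Lambda^h(t)| .
\end{equation}
We use the limit theorem of \cite{KP,JP}. For $g\in C^1$ with bounded derivative, $(Y,h^{-1/2}(Y-Y^h))$ converges in law in $C([0,1];\mathbb R^2)$ to $(Y,V)$, where
\[
dV=g'(Y)V\,dW+2^{-1/2}(gg')(Y)\,dB,\qquad V_0=0,
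\]
and $B$ is an independent Brownian motion.

Moreover, $\E|\int_0^t(m(Y^h_r)-m(Y^h_{r_h}))\,dr|\le Ch$. Indeed, in Taylor's formula the first-order terms over the grid intervals are martingale differences of size $h^{3/2}$ in $L^2$, and the remainder has mean $O(h)$. Hence $h^{-1/2}\int_0^1|\Lambda-\Lambda^h|\,dt$ converges in law to
\[
\int_0^1\Big|\int_0^tm'(Y_r)V_r\,dr\Big|\,dt .
\]
This variable is almost surely positive, because $m'>0$ and $gg'(0)\ne0$. Fatou's lemma, \eqref{tvlow} and \eqref{iso} give the result.
\end{proof}

\section{Propagation of the error between switches}\label{Sprop}

In this section (H1) and (H2) hold, $h\le\delta\le1$, and the controls are $\delta$-close. We also assume the following property, which holds for the clocks of Sections \ref{Sexp} and \ref{Scas}.
\begin{itemize}
\item[(Q)] There is a set of values of $\xi$, of positive probability, on which $\Theta(\lambda,\xi)>T$ for all $\lambda\in\cI$.
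\end{itemize}
Let $\Omega_n$ be the event that $\xi_{n,j}$ belongs to this set for every $j$. The $\Omega_n$ are independent and have the same probability $c_*>0$. On $\Omega_n$, neither process makes an $(n+1)$st switch by time $T$. Thus the numbers of switches in $[0,T]$ have geometric tails.

\subsection{Error of the diffusion component}
Define
\[
Z_t=\sup_{s\le t}|X_s-X^h_s|,\qquad
o_t=\sup_{(t-\delta)^+\le s\le t}|X_t-X_s|,\qquad
\varepsilon_t=Z_t+o_t,\qquad
L_t=\int_0^t\one_{\{S_r\ne S^h_r\}}\,dr .
\]
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{Lweak}
Let $\phi$ be one of the functions $b(\cdot,i,\cdot)$ or $m_{ij}$. For all $s\le t\le T$,
\[
\Big|\int_s^t\big(\phi(X_r,U_r)-\phi(X^h_{r_h},U^h_r)\big)\,dr\Big|\le C\delta+C\int_s^t\varepsilon_r\,dr .
\]
\end{lemma}

\begin{lemma}\label{Lstate}
For $p\ge1$ and $t\le T$, we have $\E\,\varepsilon_t^p\le C\big(\delta^{p/2}+\E L_t^{p/2}\big)$.
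\end{lemma}

Since $L_T\le T$, it follows that
\begin{equation}\label{reduce}
\E Z_T^p\le C\big(\sqrt\delta+\E\sqrt{L_T}\big)\qquad(p\ge1).
\end{equation}

\subsection{Matching the switches}
Once one process has switched, the controls may react and change the rate of the other. We therefore need a bound on the delay that holds for every continuation of the rate. Let $\cI_s$ be the set of intensities that vanish on $[0,s]$ and lie in $[m_0,M]$ afterwards.

\begin{definition}
Let $\lambda\in\cI_s$, $\lambda'\in\cI_{s'}$ and $\theta=\Theta(\lambda,\xi)\wedge\Theta(\lambda',\xi)$. A measurable function $R\ge0$ of $\xi$ is a \emph{lag bound} for $(\lambda,\lambda')$ if, whenever $s\vee s'<\theta\le T$, the inequality
\[
\Theta(\mu,\xi)\le\theta+R
\]
holds for every $\mu\in\cI_s$ equal to $\lambda$ on $[0,\theta]$, and for every $\mu\in\cI_{s'}$ equal to $\lambda'$ on $[0,\theta]$.
\end{definition}

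By (C2), such a $\mu$ also satisfies $\Theta(\mu,\xi)\ge\theta$.

By \emph{system $n$} we mean the pair $(X,S)$, $(X^h,S^h)$ obtained when each regime process stops switching after its $n$th switch, both controls being computed from the stopped $S$. Its objects carry a superscript $(n)$. They are measurable with respect to
\[
\cH_n=\sigma\big(W,\ \xi_{k,j}:k<n,\ j\in\mathbb S\big),
\]
and Lemmas \ref{Lweak} and \ref{Lstate} apply to them. Let $s_n$ and $s'_n$ be the two $n$th switching times in system $n$. Put $\us_n=s_n\wedge s_n'$, $\bar s_n=s_n\vee s_n'$ and $\Delta_n=\bar s_n-\us_n$. In particular $\Delta_0=0$.

We define decreasing events $G_n\in\cH_n$ on which the first $n$ switches are matched. Let $G_0$ be the sure event. On $G_n$, both processes of system $n$ end in the same regime $i$. For each $j\neq i$ with $m_{ij}\not\equiv0$, put
\[
\lambda_{n,j}(t)=\one_{\{t>s_n\}}m_{ij}\big(X^{(n)}_t,U^{(n)}_t\big),\qquad
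\lambda'_{n,j}(t)=\one_{\{t>s'_n\}}m_{ij}\big(X^{h,(n)}_{t_h},U^{h,(n)}_t\big),
\]
\[
\theta_{n,j}=\Theta(\lambda_{n,j},\xi_{n,j})\wedge\Theta(\lambda'_{n,j},\xi_{n,j}),\qquad
\theta_n=\min_j\theta_{n,j},
\]
with $\min\emptyset=\infty$. By (C2), the later systems and the full system agree with system $n$ before time $\theta_n$. By Lemma \ref{Lweak}, the difference $D=\Lambda_{n,j}-\Lambda'_{n,j}$ satisfies
\begin{equation}\label{Dbound}
|D(t)-D(r)|\le\kappa+\int_r^tf(u)\,du\quad(r\le t\le T),\qquad \kappa\ge M|s_n-s_n'|,
\end{equation}
with
\begin{equation}\label{kf}
\kappa=C(\delta+\Delta_n),\qquad f=C\varepsilon^{(n)} .
\end{equation}

Let $R_{n,j}$ be a lag bound for $(\lambda_{n,j},\lambda'_{n,j})$, evaluated at $\xi_{n,j}$. It is specified later, and is measurable with respect to $\cH_n\vee\sigma(\xi_{n,j})$. Let $j$ be the first index with $\theta_{n,j}=\theta_n$. Define $G_{n+1}$ as the part of $G_n\cap\{\bar s_n<\theta_n\le T\}$ on which both processes of system $n+1$ make their $(n+1)$st switch to regime $j$ during $[\theta_n,\theta_n+R_{n,j}]$. The event of failure at stage $n$ is
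\[
F_n=\big(G_n\cap\{\theta_n\le T\}\big)\setminus G_{n+1}.
\]

\begin{lemma}\label{Lmatch}
For $t\le T$ and $a>0$, the following hold on $G_n$:
\begin{align}
\E\big[\Delta_{n+1}^a;\,G_{n+1},\,\us_{n+1}\le t\mid\cH_n\big]
&\le\sum_j\E\big[R_{n,j}^a;\,\theta_{n,j}\le t\mid\cH_n\big],\label{gap}\\
\PP(F_n,\ \theta_n\le t\mid\cH_n)
&\le C\min\{\Delta_n,(t-\us_n)^+\}+C\sum_j\E\big[R_{n,j};\,\theta_{n,j}\le t\mid\cH_n\big].\label{fail}
\end{align}
Moreover,
\begin{equation}\label{Lbound}
L_t\le\sum_{k\ge1}\Delta_k\one_{G_k\cap\{\us_k\le t\}}+T\sum_{k\ge0}\one_{F_k\cap\{\theta_k\le t\}} .
\end{equation}
The same bound holds for $L^{(n)}_t$, with the two sums restricted to $k\le n$ and $k<n$, respectively.
\end{lemma}

\begin{proof}
Inequality \eqref{gap} follows from the definition of $G_{n+1}$.

The intensities $\lambda_{n,j}$ and $\lambda'_{n,j}$ are $\cH_n$-measurable and vanish before $\us_n$. By (C1), the conditional probability that $\theta_n\le\bar s_n\wedge t$ is at most the first term in \eqref{fail}.

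Now fix $j$, and consider the auxiliary version of system $n+1$ in which only $\xi_{n,j}$ can cause an $(n+1)$st switch. If $\bar s_n<\theta_{n,j}\le T$, the lag bound shows that both of its processes switch to $j$ during $I_j=[\theta_{n,j},\theta_{n,j}+R_{n,j}]$. For $l\ne j$, form the two intensities of a switch to $l$ in this auxiliary system. They are measurable with respect to $\cH_n\vee\sigma(\xi_{n,j})$, and they agree with $\lambda_{n,l}$ and $\lambda'_{n,l}$ up to time $\theta_{n,j}$.

Suppose that $j$ is the minimizing index. Then the clock $\xi_{n,l}$ does not ring before $I_j$ for either intensity. If no such clock rings during $I_j$, system $n+1$ coincides with the auxiliary system, and $G_{n+1}$ occurs. Given $\cH_n$ and $\xi_{n,j}$, the probability of a ring during $I_j$ is at most $2NMR_{n,j}$, by (C1). Summing over $j$ proves \eqref{fail}.

Finally, $G_{n+1}\cap\Omega_n=\emptyset$, so almost surely there is a last $n$ for which $G_n$ occurs. The regimes of system $n$ then differ only on the intervals $[\us_k,\bar s_k)$, $k\le n$. If $\theta_n>t$, the full system agrees with system $n$ on $[0,t]$. If $\theta_n\le t$, then $F_n$ occurs. This proves \eqref{Lbound}, and the same argument applies to the truncated systems.
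\end{proof}

\section{The exponential clock}\label{Sexp}

The exponential clock depends continuously on the integrated rate, so it is not affected by chattering. Its weakness is that a state error $\epsilon$ moves the next switch by a time of order $\epsilon$. During that time the two paths have different diffusion coefficients, and the error grows to $\sqrt\epsilon$. About $\log_2\log(1/\delta)$ switches thus turn an error $\delta$ into one of order one. We show that the probability of this many switches determines the rate.

\subsection{Lower bound for all methods}
Consider the uncontrolled model
\begin{equation}\label{example}
d=1,\quad N=2,\quad dX_t=S_t\,dW_t,\quad m_{12}=m_{21}=m,\quad (X_0,S_0)=(0,1),\quad T=6 .
\end{equation}
Write $\xi_k$ for the exponential variable that produces the $(k+1)$st switch. With $\Lambda(t)=\int_0^tm(X_r)\,dr$, we have $\Lambda(\tau_k)=\xi_0+\dots+\xi_{k-1}$.

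A \emph{$K$-point method} is a measurable function $\widehat X$ of all the $\xi_k$, of independent auxiliary randomness, and of the values of $W$ at $K$ times. Each time may be chosen measurably from the $\xi_k$, the auxiliary randomness and the values already observed.

\begin{theorem}\label{Texplow}
Construct \eqref{example} with the exponential clock, and let $p\ge1$. There is $c>0$ such that, for all large $K$ and every $K$-point method,
\[
\E|X_6-\widehat X|^p\ge(c/\fn)^{\fn},\qquad\text{where }\fn=\log_2\log K .
\]
\end{theorem}

\begin{proof}
Let $I=[a,a+K^{-2}]\subset[0,1]$. On $I$, write $W$ as its linear interpolant plus a Brownian bridge $\beta$. Let $\widetilde W$ be obtained by replacing $\beta$ with $-\beta$. It is a Brownian motion and equals $W$ outside the interior of $I$. Tildes denote the solution driven by $\widetilde W$ and the same $\xi_k$. We first show that, uniformly in $a$,
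\begin{equation}\label{unstable}
\PP\big(|\widetilde X_6-X_6|\ge e^{-7\fn}\big)\ge(c/\fn)^{\fn}.
\end{equation}
Put $Y=\widetilde X-X$, $D=\widetilde\Lambda-\Lambda$ and $\gamma_k=D(\tilde\tau_k)$. Choose
\[
n=\lfloor\fn-\log_2\fn\rfloor,\qquad\epsilon_1=K^{-3},\qquad\epsilon_{k+1}=\sqrt{\epsilon_k},\qquad\alpha=(24n^3)^{-2}.
\]
Then $\epsilon_{n+1}=\exp(-3\cdot2^{\fn-n})$ lies in $[e^{-6\fn},e^{-3\fn}]$.

\medskip\noindent
\textbf{Step 1: a favourable event.}
Let
\[
B=\{3<\xi_0\le4\}\cap\{1/n\le\xi_k\le2/n\text{ for }1\le k<n\}\cap\{\xi_n>18\}.
\]
We have $\PP(B)\ge(c/n)^n$. Since $1<m<3$, on $B$ each solution makes no switch in $[0,1]$ and exactly $n$ switches in $[0,6]$. We now condition on the $\xi_k$ and assume $B$.

Let $A_0=\{\epsilon_1/4\le D(1)\le\epsilon_1\}$. By Taylor's formula,
\[
D(1)=\int_I\big(m(\widetilde W_r)-m(W_r)\big)\,dr=-2m'(W_a)\int_I\beta_r\,dr+\rho,\qquad\E|\rho|\le CK^{-4}.
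\]
The integral of $\beta$ is centred normal with variance $\epsilon_1^2/12$, and is independent of $W_a$. Also $2m'\in[\frac12,1]$ on $[-1,1]$. Hence $A_0$ has probability at least $c$ for large $K$.

For $1\le k\le n$, put $w_k(u)=(-1)^{k-1}(W_{\tilde\tau_k+u}-W_{\tilde\tau_k})$. Let $A_k$ be the event that either $\gamma_k\notin(0,\frac1{3n}]$, or
\[
\sqrt{\gamma_k}\le w_k(u)\le2\sqrt{\gamma_k}\qquad\text{for all }u\in[\gamma_k/3,\gamma_k].
\]
Each $\tilde\tau_k$ is a $\cG$-stopping time, because it exceeds $1$. By the strong Markov property and scaling, $\PP(A_k\mid\cG_{\tilde\tau_k})\ge c$. Since $\tilde\tau_{k+1}-\tilde\tau_k\ge\frac1{3n}$, the event $A_k$ is determined at time $\tilde\tau_{k+1}$. Thus $A_0\cap\dots\cap A_n$ has conditional probability at least $c^{n+1}$.

Given the $\xi_k$, each of $X$ and $\widetilde X$ is a continuous martingale with quadratic variation at most $24$ on $[0,6]$. The probability that one of them leaves $[-n,n]$ by time $6$ is therefore at most $4e^{-n^2/48}$. For large $K$ this is at most $\frac12c^{n+1}$. So, with unconditional probability at least $(c/\fn)^{\fn}$, the events $B,A_0,\dots,A_n$ all occur and both paths stay in $[-n,n]$. On this interval $(4n^2)^{-1}\le m'\le\frac12$.

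\medskip\noindent
\textbf{Step 2: amplification.}
On this event we prove, by induction on $k\le n$, that
\begin{equation}\label{induct}
\tau_{k-1}<\tilde\tau_k<\tau_k,\qquad\alpha\epsilon_k\le\gamma_k\le\epsilon_k,\qquad0\le Y_{\tilde\tau_k}\le3\epsilon_k .
\end{equation}
From time $1$ until the first switch, $Y=0$ and $D=D(1)>0$. This gives the case $k=1$.

Assume \eqref{induct}. Then $\Lambda(\tau_k)-\Lambda(\tilde\tau_k)=\gamma_k$, so $\tau_k-\tilde\tau_k\in[\gamma_k/3,\gamma_k]$. During this interval $\widetilde\Lambda$ grows by at most $3\gamma_k\le\frac1{2n}$. Hence $\widetilde S$ does not switch again, and $0<D(\tau_k)\le3\gamma_k$. By $A_k$,
\begin{equation}\label{Yk}
Y_{\tau_k}=Y_{\tilde\tau_k}+w_k(\tau_k-\tilde\tau_k)
\in\big[\sqrt\alpha\,\epsilon_{k+1},\ 3\epsilon_k+2\epsilon_{k+1}\big]
\subset\big[\sqrt\alpha\,\epsilon_{k+1},\ 3\epsilon_{k+1}\big].
\end{equation}
After $\tau_k$ the regimes agree. Until the next switch, $Y$ is constant and positive, so $D$ increases and $\widetilde S$ is the first to switch. If $k<n$, then
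\[
\widetilde\Lambda(\tilde\tau_{k+1})-\widetilde\Lambda(\tau_k)=\xi_k-D(\tau_k)\in\big[\tfrac1{2n},\tfrac2n\big],
\]
so $\tilde\tau_{k+1}-\tau_k\in[\frac1{6n},\frac2n]$. The bounds on $m'$ now give
\[
\alpha\epsilon_{k+1}=\frac1{6n}\cdot\frac{\sqrt\alpha\,\epsilon_{k+1}}{4n^2}
\le\gamma_{k+1}\le3\epsilon_k+\frac3n\,\epsilon_{k+1}\le\epsilon_{k+1}.
\]
This completes the induction. There is no switch in $(\tau_n,6]$, so \eqref{Yk} yields $Y_6\ge\sqrt\alpha\,\epsilon_{n+1}\ge e^{-7\fn}$ for large $K$. This proves \eqref{unstable}.

\medskip\noindent
\textbf{Step 3: the method.}
Divide $[0,1]$ into $K^2$ equal intervals. One of them, $I$, has an interior that the method queries with probability at most $1/K$. When that interior is not queried, the method returns the same value for $W$ and for $\widetilde W$. By \eqref{unstable}, with probability at least $(c/\fn)^{\fn}-1/K$, one of the two errors is at least $\frac12e^{-7\fn}$. The two errors have the same law, and $1/K=\exp(-2^{\fn})$ is negligible. The theorem follows.
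\end{proof}

\subsection{The matching upper bound}

\begin{theorem}\label{Texpup}
Assume (H1) and (H2), use the exponential clock, and let $p\ge1$. For all small $\delta$,
\[
\Err_p(\delta)\le(C/\fn)^{\fn},\qquad\text{where }\fn=\log_2\log(1/\delta).
\]
For the model \eqref{example}, we also have $\Err_p(\delta)\ge(c/\fn)^{\fn}$.
\end{theorem}

\begin{proof}
For \eqref{example}, $X^h_6$ is a $\lceil6/h\rceil$-point method. The lower bound thus follows from Theorem \ref{Texplow} with $h=\delta$.

Property (Q) holds on $\{\xi>MT\}$. When the clock rings for one of two intensities at time $\theta\le T$, the other integrated intensity is at least $\xi-|D(\theta)|$. By \eqref{Dbound}, $R_{n,j}=m_0^{-1}(\kappa+\int_0^Tf)$ is therefore a lag bound. Put
\[
x_n=\delta+\sum_{k\le n}\E[\Delta_k;G_k]+\sum_{k<n}\PP(F_k).
\]
Lemma \ref{Lmatch} gives $\E L^{(n)}_T\le Cx_n$. By Lemma \ref{Lstate} and Jensen's inequality, $\E\varepsilon^{(n)}_t\le C\sqrt{x_n}$ for $t\le T$. Now \eqref{kf}, \eqref{gap} and \eqref{fail} give $x_{n+1}\le C(x_n+\sqrt{x_n})$. So $y_n=x_n\wedge1$ satisfies $y_0=\delta$ and $y_{n+1}\le C_0\sqrt{y_n}$ for some $C_0\ge1$. Consequently $y_n\le C_0^2\delta^{2^{-n}}$. Since $L_T^{(n)}\le T$, we get $\E L^{(n)}_T\le C\delta^{2^{-n}}$.

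The full system agrees with system $n$ on $[0,T]$ unless one of its processes makes $n+1$ switches. That requires $\sum_{k\le n}\min_j\xi_{k,j}\le MT$. Hence
\[
\E\sqrt{L_T}\le C\delta^{2^{-n-1}}+\sqrt T\,\frac{(NMT)^{n+1}}{(n+1)!}.
\]
Take $n+1=\lfloor\fn-2\log_2\fn\rfloor$. The first term is at most $Ce^{-\fn^2}$. The second is at most $(C/\fn)^{\fn}$, by Stirling's formula and the bound $\fn^{2\log_2\fn+1}\le C^{\fn}$. We conclude with \eqref{reduce}.
\end{proof}

Since $2^{\fn}=\log(1/\delta)$, both bounds have the form $(\log\frac1\delta)^{-\log_2\log\log\frac1\delta+O(1)}$.

\section{An optimal clock}\label{Scas}

A small perturbation of the rate moves the ring of the thinning clock rarely but far. It moves the ring of the exponential clock always, but only slightly. We now resample the exponential threshold on finer and finer cells, and each resampling tends to erase the offset accumulated so far. A margin in the position of the cells keeps the procedure causal.

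\subsection{Construction}
Let $\xi=(E_0,\upsilon_0,\upsilon_1,\dots)$ have independent entries, with $E_0$ unit exponential and each $\upsilon_k$ uniform on $(0,1)$. For $\lambda\in\cI$ and integers $k,q\ge0$, put
\[
\ell_k=2^{-k},\qquad p_k(q)=\Lambda(q\ell_k)+3M\ell_k .
\]
Given $E_k$, let $J_k=\min\{q:E_k\le p_k(q)\}$. If $J_k\in\{0,\infty\}$, put $E_{k+1}=E_k$. Otherwise define $E_{k+1}$ by
\begin{equation}\label{resample}
e^{-E_{k+1}}=\upsilon_k\,e^{-p_k(J_k-1)}+(1-\upsilon_k)\,e^{-p_k(J_k)} .
\end{equation}
In that case $E_k$ and $E_{k+1}$ lie in the same cell $(p_k(J_k-1),p_k(J_k)]$, whose length is at most $M\ell_k$. Hence $E_\infty=\lim_kE_k$ exists, and
\begin{equation}\label{tail}
|E_\infty-E_{k+1}|\le M\ell_k,\qquad|E_\infty-E_0|\le2M .
\end{equation}
The \emph{cascade clock} is
\[
\Theta(\lambda,\xi)=\inf\{t:\Lambda(t)\ge E_\infty\}.
\]

\begin{lemma}\label{Lclock}
The cascade clock is a clock and satisfies (Q). Each $E_k$ is unit exponential. Furthermore:
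\begin{itemize}
\item[(i)] $J_k=0$ if and only if $E_0\le3M\ell_k$, and in that case $E_{k+1}=E_0$;
\item[(ii)] if $1\le J_k<\infty$, then $\Theta>(J_k+1)\ell_k$, and if $J_k=\infty$, then $\Theta=\infty$;
\item[(iii)] if $J_k<\infty$, then $E_\infty\le\Lambda(J_k\ell_k)+4M\ell_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Formula \eqref{resample} draws from the exponential law conditioned on the current cell. By induction every $E_k$ is unit exponential, and so is $E_\infty$. This gives (C1). By \eqref{tail}, (Q) holds on $\{E_0>MT+2M\}$.

If $E_0\le3M\ell_k$, then $J_0=\dots=J_k=0$. Conversely, suppose that $J_k=0$. If the last resampling before level $k$ took place at level $k'$, we would have $E_k>3M\ell_{k'}>3M\ell_k$. So there was none, and $E_0=E_k\le3M\ell_k$. This proves (i).

If $1\le J_k<\infty$, then by \eqref{tail}
\[
E_\infty>p_k(J_k-1)-M\ell_k=\Lambda((J_k-1)\ell_k)+2M\ell_k\ge\Lambda((J_k+1)\ell_k).
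\]
If $J_k=\infty$, then $E_\infty\ge\Lambda(\infty)+2M\ell_k$. This proves (ii), and (i) and (ii) show that $\Theta>0$. Part (iii) follows from $E_{k+1}\le p_k(J_k)$ and \eqref{tail}.

Suppose that $\Theta(\lambda,\xi)\le t$. By (ii), $J_k\ell_k\le t$ for all $k$. Level $k$ uses only the numbers $p_k(q)$ with $q\le J_k$. By induction, an intensity that equals $\lambda$ on $[0,t]$ produces the same $J_k$ and $E_k$. This proves (C2).
\end{proof}

\subsection{Stability of the clock}
The next estimate is linear in the part $f$ of the perturbation that comes from the state error. This is what prevents the repeated square roots of Section \ref{Sexp}.

\begin{lemma}\label{Lstable}
Let $\lambda\in\cI_s$, $\lambda'\in\cI_{s'}$ and $D=\Lambda-\Lambda'$. Suppose that $\kappa>0$, $\kappa\ge M|s-s'|$, $f\ge0$, and
\[
|D(t)-D(r)|\le\kappa+\int_r^tf\qquad(r\le t\le T).
\]
For the cascade clock there is a lag bound $R\le C$ such that, for all $t\le T$,
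\[
\E\big[\sqrt R;\ \theta\le t\big]\le C\int_0^tf+C\sqrt\kappa\,(t-s\wedge s')^+ .
\]
Here $C$ depends only on $M$, $m_0$ and $T$.
\end{lemma}

\begin{proof}
Primes denote the cascade for $\lambda'$. All indices are finite, because $\Lambda(\infty)=\Lambda'(\infty)=\infty$. Put
\[
\nu=\min\{k:J_k\ne J'_k\}\le\infty,\qquad R=\frac{M(T+8)}{m_0}\,2^{-\nu}.
\]

\medskip\noindent
\textbf{Step 1: $R$ is a lag bound.}
Let $s\vee s'<\theta\le T$, and let $\mu$ be as in the definition, so that $\mu\ge m_0$ after time $\theta$. For $k<\nu$ we have $J_k=J_k'$, and $J_k\ell_k\le\theta$ by Lemma \ref{Lclock}(ii). The cascade for $\mu$ therefore has these same indices at the levels $k<\nu$. By Lemma \ref{Lclock}(iii),
\[
\Theta(\mu,\xi)\le\theta+4M\ell_k/m_0\qquad(k<\nu).
\]
This settles the case $\nu\ge1$. If $\nu=0$, then $\theta\le T$ and \eqref{tail} give $E_0\le MT+2M$. The final threshold for $\mu$ is then at most $M(T+4)$, which is enough.

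\medskip\noindent
\textbf{Step 2: the level of the first disagreement.}
We claim that
\begin{equation}\label{level}
\PP(\nu=k,\ \theta\le t)\le C\int_0^tf+C\kappa\,2^k\,(t-s\wedge s')^+ .
\end{equation}
By symmetry, it is enough to consider the event that $\nu=k$, $\theta\le t$ and $J_k=q<J'_k$. By Lemma \ref{Lclock}(i), $q\ge1$. The cell with index $q$ is not empty, so $q\ell_k>s$. By Lemma \ref{Lclock}(ii), $(q+1)\ell_k<\theta\le t$. There are thus at most $2^k(t-s\wedge s')^+$ possible values of $q$. Since $E_k\le p_k(q)$ and $E'_k>p'_k(q)$,
\begin{equation}\label{window}
0\le p_k(q)-E_k<D(q\ell_k)-(E_k-E'_k).
\end{equation}

We next find $r\in[0,q\ell_k]$ such that
\begin{equation}\label{recent}
E_k-E'_k=D(r),\qquad\Lambda(q\ell_k)-\Lambda(r)\le M(T+6)\ell_k .
\end{equation}
If $k=0$, take $r=0$. Let $k\ge1$ and $j=J_{k-1}=J'_{k-1}$. If $j=0$, then $E_k=E'_k=E_0\le6M\ell_k$, and we again take $r=0$.

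If $j\ge1$, then by \eqref{resample} the number $e^{E_k-E'_k}$ is a weighted average of $e^{D((j-1)\ell_{k-1})}$ and $e^{D(j\ell_{k-1})}$. So $E_k-E'_k=D(r)$ for some $r\in[(j-1)\ell_{k-1},j\ell_{k-1}]$. Because $E_k$ lies in the cell with index $j$ at level $k-1$,
\[
\Lambda(r)+4M\ell_k<E_k\le\Lambda(r)+8M\ell_k .
\]
On the other hand, $J_k=q$ implies
\[
\Lambda(q\ell_k)+2M\ell_k<E_k\le\Lambda(q\ell_k)+3M\ell_k .
\]
These two displays give $0<\Lambda(q\ell_k)-\Lambda(r)<6M\ell_k$. When $j=0$, the second display and $E_k\le6M\ell_k$ give the same upper bound. This proves \eqref{recent}.

Since $\lambda\ge m_0$ after time $s$, we obtain $q\ell_k-(r\vee s)\le C_1\ell_k$, where $C_1=M(T+6)/m_0$. Also $|D(r\vee s)-D(r)|\le M|s-s'|\le\kappa$. So \eqref{window} places $E_k$ in a deterministic interval of length
\[
2\kappa+\int_{(q-C_1)^+\ell_k}^{q\ell_k}f .
\]
The density of $E_k$ is at most $1$. The intervals of integration lie in $[0,t]$, and each point belongs to at most $C_1+1$ of them. Summing over $q$ proves \eqref{level}.

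\medskip\noindent
\textbf{Step 3: summation.}
For the levels with $2^{-k}>\kappa$ we use \eqref{level}, together with $\sum_k2^{-k/2}<\infty$ and
\[
\sum_{k:\,2^{-k}>\kappa}\kappa\,2^{k/2}\le C\sqrt\kappa .
\]
On the event $2^{-\nu}\le\kappa$ we have $\sqrt R\le C\sqrt\kappa$, and (C1) gives $\PP(\theta\le t)\le2M(t-s\wedge s')^+$. Adding the two contributions proves the lemma.
\end{proof}

\subsection{Strong convergence}

\begin{theorem}\label{Tcascade}
Assume (H1) and (H2), use the cascade clock, and let $p\ge1$. For all $h\le\delta\le1$ and all $\delta$-close controls,
\[
\E\sup_{t\le T}|X_t-X^h_t|^p+\int_0^T\PP(S_t\ne S^h_t)\,dt\le C\sqrt\delta .
\]
\end{theorem}

\begin{proof}
Use the lag bounds of Lemma \ref{Lstable}, and put
\[
\Phi(t)=\sum_{n\ge1}\E\big[\sqrt{\Delta_n};\,G_n,\,\us_n\le t\big]+\sum_{n\ge0}\PP(F_n,\ \theta_n\le t).
\]
By \eqref{Lbound} and the subadditivity of the square root, $\E\sqrt{L_t}\le C\Phi(t)$. Lemma \ref{Lstate} with $p=1$ then gives
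\begin{equation}\label{epsPhi}
\E\varepsilon_t\le C\big(\sqrt\delta+\Phi(t)\big).
\end{equation}

The events $G_n\cap\Omega_n$ are disjoint, and $\Omega_n$ is independent of $\cH_n$. On $\Omega_n$, the full system agrees with system $n$ on $[0,T]$. Therefore, for $r\le T$,
\begin{equation}\label{unstop}
\sum_n\PP(G_n)\le\frac1{c_*},\qquad
\sum_n\E\big[\varepsilon^{(n)}_r;G_n\big]=\frac1{c_*}\sum_n\E[\varepsilon_r;\,G_n\cap\Omega_n]\le\frac{\E\varepsilon_r}{c_*}.
\end{equation}
In particular $\Phi$ is bounded, since $\Delta_n\le C$ on $G_n$.

Given $\cH_n$, apply Lemma \ref{Lstable} with the values \eqref{kf}. Insert the result into \eqref{gap}, with $a=\frac12$, and into \eqref{fail}. Using $R\le C\sqrt R$ and $\min\{x,y\}\le\sqrt{xy}$, we obtain
\[
\Phi(t)\le C\sum_{n\ge0}\E\Big[\int_0^t\varepsilon_r^{(n)}\,dr+\sqrt\delta+\sqrt{\Delta_n}\sqrt{(t-\us_n)^+}\ ;\ G_n\Big].
\]
We have $\sqrt{(t-s)^+}=\frac12\int_0^t\one_{\{s\le r\}}(t-r)^{-1/2}\,dr$. Together with \eqref{epsPhi} and \eqref{unstop}, this yields
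\[
\Phi(t)\le C\sqrt\delta+C\int_0^t\frac{\Phi(r)}{\sqrt{t-r}}\,dr,\qquad t\le T .
\]
Let $\Psi=\sup_{t\le T}e^{-\beta t}\Phi(t)$. Then $\Psi\le C\sqrt\delta+C\sqrt{\pi/\beta}\,\Psi$, and a large $\beta$ gives $\Phi(T)\le C\sqrt\delta$. The theorem follows from \eqref{reduce} and $L_T\le\sqrt{TL_T}$.
\end{proof}

\begin{corollary}\label{Cweak}
Assume (H1) and (H2), use the cascade clock, and let $\Act$ be finite. If $U^h\to U$ weakly on $[0,T]$ almost surely, then $\E\sup_{t\le T}|X_t-X^h_t|^p\to0$ for every $p\ge1$.
\end{corollary}

\begin{proof}
Fix $\delta\in(0,1]$. Let $\rho$ be the first time at which $\|\int_0^t(U_s-U^h_s)\,ds\|_{\rm TV}=\delta$. Then $\PP(\rho<T)\to0$ as $h\to0$. Replace $U^h$ by $U$ after time $\rho$. The new control is $\delta$-close to $U$, and it gives the same scheme on $[0,T]$ when $\rho\ge T$. The coefficients are bounded, so all moments of $Z_T$ are bounded. For $h\le\delta$, Theorem \ref{Tcascade} and the Cauchy--Schwarz inequality give
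\[
\E Z_T^p\le C\sqrt\delta+C\,\PP(\rho<T)^{1/2}.
\]
Let $h\to0$ and then $\delta\to0$.
\end{proof}

\begin{remark}
The model \eqref{example} satisfies (H1) and (H2). With the cascade clock its Euler scheme has mean-square error $O(\sqrt h)$, while with the exponential clock no $K$-point method has a polynomial rate. The two constructions give $(W,X,S)$ the same law. Theorem \ref{Texplow} is thus a statement about strong errors and shared noise, and says nothing against the approximation of expectations.
\end{remark}

\section{Conclusion}

For bounded Lipschitz models whose rates are identically zero or bounded away from zero, the three clocks behave in three different ways. Thinning can fail to converge once the rates are controlled. The exponential clock converges, at a rate slower than every power of $h$ in the worst case. The cascade clock has mean-square error $O(h^{1/2})$, and no clock improves this order for the Euler--Maruyama scheme.

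Some questions remain open. Theorem \ref{Toff} excludes convergence that is uniform in the control, but it does not decide whether some clock works for each fixed control when rates can vanish. For infinite action spaces, we have treated closeness of occupation measures in total variation, and not general weak convergence. We have also not studied the computational cost of truncating the cascade after finitely many levels.

\appendix
\section{}

\begin{proof}[Proof of Lemma \ref{Lweak}]
Let $\bar X_r=\delta^{-1}\int_{r-\delta}^rX_{u\vee0}\,du$. Since $h\le\delta$,
\[
|X_r-\bar X_r|\le o_r,\qquad|X^h_{r_h}-\bar X_r|\le Z_r+2o_r,\qquad\Big|\frac{d}{dr}\bar X_r\Big|\le\frac{o_r}\delta .
\]
We may therefore replace both $X_r$ and $X^h_{r_h}$ by $\bar X_r$, at a cost of $C\int_s^t\varepsilon_r\,dr$. What remains is the integral of $\phi(\bar X_r,\cdot)$ against the increments of $H_r=\int_0^r(U_u-U^h_u)\,du$. As a path in $C(\Act)$, the integrand is bounded and continuous, and its variation on $[s,t]$ is at most $C\delta^{-1}\int_s^to_r\,dr$. Also $\|H_r\|_{\rm TV}\le\delta$. Summation by parts along partitions of vanishing mesh bounds the integral by $C\delta+C\int_s^to_r\,dr$.
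\end{proof}

\begin{proof}[Proof of Lemma \ref{Lstate}]
The coefficients are bounded, so $\E o_r^q\le C_q\delta^{q/2}$ for all $q\ge1$. Let $N_*$ be the total number of switches of the two processes in $[0,T]$. By (Q), its moments are bounded. Put
\[
L'_t=\int_0^t\one_{\{S_r\ne S^h_{r_h}\}}\,dr\le\min\{T,\ L_t+hN_*\}.
\]
Apply Lemma \ref{Lweak} on each interval on which $S$ is constant. On $[0,t]$, the drift part of $X-X^h$ is then bounded by
\[
C\delta(1+N_*)+C\int_0^t\varepsilon_r\,dr+CL'_t .
\]
The martingale part has quadratic variation at most $C\int_0^t\varepsilon_r^2\,dr+CL'_t$. The Burkholder--Davis--Gundy inequality gives
\[
\E Z_t^p\le C\delta^{p/2}+C\,\E L_t^{p/2}+C\,\E\Big(\int_0^tZ_r^2\,dr\Big)^{p/2}.
\]
Since $Z$ is nondecreasing, $(\int_0^tZ_r^2\,dr)^{1/2}\le aZ_t+a^{-1}\int_0^tZ_r\,dr$ for every $a>0$. For small $a$, the first of these terms is absorbed into the left side, which is finite. Jensen's and Gr\"onwall's inequalities finish the proof, because $t\mapsto\E L_t^{p/2}$ is nondecreasing.
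\end{proof}

\end{document}
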